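# Domain Adaptation to Admixed Populations under Genetic Drift: Exact Minimax Risk for Arbitrary Phenotypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic risk scores are trained in a few source populations and then used in people of other or mixed ancestry, for whom outcome labels are scarce. Label-free methods usually assume that the target overlaps with the sources or is close to a mixture of them. Both assumptions fail when genomes have many variants. We determine what can still be transferred when haplotype frequencies at $p$ independent blocks drift at random and the phenotype is an arbitrary function of the genome. With $n$ labels per source and $p^k\ll n\ll p^{k+1}$, the minimax excess risk for the target's best additive score converges to an explicit positive constant that depends only on the coancestry matrix. It is attained by **D**omain **A**daptation by **S**ource **H**ermite interpolation (DASH). For moderately superpolynomial $n$, the minimax rate is $n^{-(2g+o(1))/\log p}$, where $-g$ is the pluricomplex Green function of a ball, with poles at the sources, evaluated at the target. For admixed targets with untyped causal variants and fixation index $F$, the optimal risk has order $F^2$. Treating the target as a mixture can cost order $F$ even with unlimited data.

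## 1 Introduction

Biobanks offer large labeled samples from a few ancestry groups. Genetic risk scores (GRS) trained on them lose accuracy as the ancestry of the recipient moves away from that of the training sample (Martin et al., 2019; Ding et al., 2023). Admixed populations often have too few labels for retraining. The basic question is therefore how accurately their risk score can be learned from labeled sources and unlabeled target genomes.

Zhan et al. (2024) address this question with DORM. They approximate the target by a joint mixture of the sources, combine the source outcome models with posterior membership weights, and add an adversarial step for robustness. Their theory requires bounded density ratios, and they leave open what to do when the covariate mixture is severely misspecified. This is the typical case for admixture. An admixed person inherits different parts of the genome from different sources, so with many variants the target is nearly singular to every mixture of the sources.

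Theory for transfer without bounded density ratios generally restricts the regression function. It assumes smoothness or a kernel class together with a weakened form of overlap (Kpotufe and Martinet, 2021; Ma et al., 2023), or a bounded polynomial degree (Kalavasis et al., 2024). The closest work to ours is Jeong and Rothenhäusler (2024), who instead treat the shift as random and use covariates to choose optimal weights for the sources. Their perturbation of the whole distribution vanishes asymptotically, and their optimality is within weighted empirical risk minimization. We impose the same type of covariance structure on each block. The total shift then diverges, and we seek optimality among all estimators.

Three other lines of work are relevant. Barton and Turelli (2004) computed how drift converts interactions into additive variance. Arpe and Mossel (2008) used derivatives of an expectation at several biased product measures to learn juntas. Learning curves with steps at $n=p^k$ are known for kernel regression without shift (Ghorbani et al., 2021). In practice, source scores are combined globally (Márquez-Luna et al., 2017) or by local ancestry (Marnetto et al., 2020). We know of no earlier minimax result for this problem with an unrestricted phenotype.

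### 1.1 Our results and contributions

First, we find the minimax risk, including its constant, for every nondegenerate coancestry matrix and every regime $p^k\ll n\ll p^{k+1}$ (Theorem 1). The phenotype may contain interactions of every order. No overlap, sparsity, smoothness or target label is assumed. The risk equals the error of a finite-dimensional Hermite interpolation problem whose nodes are the source populations.

Second, we identify the quantity that governs transfer (Theorem 2). Populations are points of a complex hyperbolic ball, and the exponent of the minimax rate is a Green function of that ball. Any fixed accuracy is attainable with polynomially many labels, but no polynomial sample size gives consistency. For two-way admixture, the exponents of the two sources add exactly.

Finally, we allow posterior drift caused by untyped variants in arbitrary within-block linkage disequilibrium with the markers (Theorem 3). Posterior weights computed block by block attain the optimal order $F^2$. The genome-wide posterior weights of DORM can have risk of order $F$, however its robustness parameter is tuned.

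All proofs are in the Appendix.

## 2 DASH: Definition and Identification

A haploid genome $X=(X_1,\dots,X_p)$ consists of $p$ blocks. Block $j$ takes values in a finite set $\mathcal X_j$ of at least two haplotypes. Population $l$ has law $\mathbb P^{(l)}=\bigotimes_j\pi_{lj}$, where $l=0$ is the target and $l\in[L]=\{1,\dots,L\}$ are the sources. We write $\mathbb E_l$ and $\mathrm{Var}_l$ for moments within population $l$, and $\pi h=\sum_x\pi(x)h(x)$. A plain $\mathbb E$ averages over all randomness, including the frequencies.

### 2.1 Key drift assumption

Let $\bar{\mathbb P}=\bigotimes_j\bar\pi_j$ be a fixed ancestral law.

**Assumption 1 (Drift).** The arrays $(\pi_{0j},\dots,\pi_{Lj})$ are independent across $j$. For a fixed coancestry matrix $K$ and all functions $h,h'$ on $\mathcal X_j$,
$$
\mathbb E\pi_{lj}=\bar\pi_j,\qquad \mathrm{Cov}(\pi_{lj}h,\pi_{l'j}h')=K_{ll'}\,\mathrm{Cov}_{\bar\pi_j}(h,h').
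$$

**Assumption 2 (Nondegeneracy).** We have $K_{ll}<1$ for all $l$, and $K_{ll}+K_{l'l'}>2K_{ll'}$ for $l\ne l'$. Moreover, $\mathbb E[1/\pi_{lj}(x)]\le C_0$ for all $l\in[L]$, $j$ and $x$.

Assumption 1 is the usual moment structure of neutral drift with population splits, migration and admixture (see, e.g., Patterson et al., 2012). Assumption 2 says that the populations are distinct and that haplotypes are not lost in the sources. By Jensen's inequality it gives $\bar\pi_j(x)\ge1/C_0$.

**Remark 1.** These assumptions bound the expected Hellinger affinity of $\pi_{0j}$ and $\pi_{lj}$ away from one, uniformly in $j$. Hence the affinity between the target and every mixture of the sources is exponentially small in $p$, in expectation. Joint mixing and overlap both fail.

### 2.2 Target score and minimax risk

In every population,
$$
Y=f(X)+\varepsilon,\qquad f\in\mathcal F=\Big\{f:\int f^2\,d\bar{\mathbb P}\le1\Big\},
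$$
with independent noise $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$. The function $f$ is fixed before the frequencies are drawn, which expresses neutrality of the drift.

We observe $n$ independent labeled subjects from each source and $N$ unlabeled subjects from the target. The source frequencies, the $\bar\pi_j$ and $K$ are treated as known. This idealizes the availability of large unlabeled reference panels.

A score is an additive function $s(x)=\sum_js_j(x_j)$. Up to an intercept, the best score in the target is $s^*=\sum_j\mathbb E_0[Y\mid X_j]$. The explained variance lost by using $s$ is
$$
\mathrm{Var}_0(Y-s)-\mathrm{Var}_0(Y-s^*)=\mathrm{Var}_0(s-s^*).
$$
We study
$$
\mathfrak R(n,N,p)=\inf_{\hat s}\ \sup_{f\in\mathcal F}\ \mathbb E\,\mathrm{Var}_0(\hat s-s^*).
$$
Although $f$ is shared, the best score differs between populations, because additive effects average the interactions over different genetic backgrounds.

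### 2.3 Identification through ancestry coordinates

Let $r$ be the rank of $K$, and choose $z_0,\dots,z_L\in\mathbb R^r$ with $\langle z_l,z_{l'}\rangle=K_{ll'}$. Under Assumption 2 they are distinct points of the open unit ball. If $\sum_la_lz_l=0$, then $\sum_la_l(\pi_{lj}-\bar\pi_j)$ vanishes almost surely. So there is a random linear map $\delta_j$ from $\mathbb R^r$ to signed measures of mass zero with $\delta_j(z_l)=\pi_{lj}-\bar\pi_j$.

For $t\in\mathbb R^r$, define a function on $\mathcal X_j$ by
$$
\Phi_j(t)(a)=\sum_{x:\,x_j=a}f(x)\prod_{i\ne j}\{\bar\pi_i+\delta_i(t)\}(x_i).
$$
It is a polynomial in $t$, and $\Phi_j(z_l)=\mathbb E_l[Y\mid X_j=\cdot\,]$. Transfer thus means interpolating $\Phi_j$ from $z_1,\dots,z_L$ to $z_0$.

Let $V_m(f)$ be the variance under $\bar{\mathbb P}$ of the order-$m$ part of the Hoeffding decomposition of $f$, so that $\sum_{m\ge1}V_m(f)\le1$. For tensors, $\|\cdot\|$ is the Euclidean norm.

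**Proposition 1.** *Under Assumption 1, for every $f$ and every nonrandom linear functional $\mathcal E$ on polynomials in $t$,*
$$
\sum_{j=1}^p\mathbb E\,\mathrm{Var}_{\bar\pi_j}(\mathcal E\Phi_j)=\sum_{m\ge0}(m+1)V_{m+1}(f)\,\|\mathcal E(t^{\otimes m})\|^2 .
$$
*Replacing $\mathrm{Var}_{\bar\pi_j}$ by $\mathrm{Var}_{\pi_{0j}}$ multiplies the right side by $1-K_{00}$.*

When $\mathcal E$ is evaluation at one population, this is the haploid additive-variance formula of Barton and Turelli (2004).

## 3 Estimation procedures of DASH

Until Section 5, $C$ and $c$ denote positive constants depending only on $(K,C_0,\sigma)$. Their values may change between occurrences.

### 3.1 Interpolation weights

For $k\ge1$, let $\mathcal J_k$ be the space of functionals
$$
\Lambda\psi=\sum_{l=1}^L\sum_{|\nu|<k}c_{l\nu}\,\frac{\partial^\nu\psi(z_l)}{\nu!}.
$$
Put $D_m(\Lambda)=z_0^{\otimes m}-\Lambda(t^{\otimes m})$ and define
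$$
B(\Lambda)=\sup_{m\ge0}\,(m+1)\|D_m(\Lambda)\|^2,\qquad B_k=\inf_{\Lambda\in\mathcal J_k}B(\Lambda),\qquad \mathcal R_k=(1-K_{00})B_k. \tag{1}
$$
For example,
$$
\mathcal R_1=(1-K_{00})\min_{w\in\mathbb R^L}\max_{m\ge0}\,(m+1)\Big\{K_{00}^m-2\sum_lw_lK_{0l}^m+\sum_{l,l'}w_lw_{l'}K_{ll'}^m\Big\}.
$$

Write a polynomial or power series as $\psi(t)=\sum_m\langle\psi_m,t^{\otimes m}\rangle$ with symmetric tensors $\psi_m$, and set $\|\psi\|_*=\sum_m\|\psi_m\|/\sqrt{m+1}$. Since $\psi(z_0)-\Lambda\psi=\sum_m\langle\psi_m,D_m(\Lambda)\rangle$,
$$
|\psi(z_0)-\Lambda\psi|\le\|\psi\|_*\,B(\Lambda)^{1/2}. \tag{2}
$$
We call $\psi$ *$k$-flat* if all its derivatives of order less than $k$ vanish at every source. The next lemma is a quantitative instance of the duality of optimal recovery (Micchelli and Rivlin, 1977).

**Lemma 1.** *We have $C^{-k}\le B_k\le C$. The infimum in (1) is attained by some $\Lambda_k$ with $\sum|c_{l\nu}|\le C^k$. There is a $k$-flat real polynomial $\psi$ of degree at most $Ck$ with $\|\psi\|_*=1$ and $\psi(z_0)=B_k^{1/2}$.*

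The proof shows that $\Lambda_k$ solves a finite convex program. It uses no outcomes.

### 3.2 Truncated importance weighting

If $z_0$ lies in the span of the sources, then $\delta_j$ is known and we set $\hat\delta_j=\delta_j$. Otherwise, let $\hat\delta_j$ be the linear map that agrees with $\delta_j$ at the sources and sends $z_0$ to $\hat\pi_{0j}-\bar\pi_j$, where $\hat\pi_{0j}$ is the empirical target law.

With $\hat{\mathbb E}_l$ the sample mean in source $l$, define
$$
\hat\Phi_{lj}(t)(a)=\hat{\mathbb E}_l\Bigg[Y\,\frac{1\{X_j=a\}}{\pi_{lj}(a)}\prod_{i\ne j}\frac{\{\bar\pi_i+\hat\delta_i(t)\}(X_i)}{\pi_{li}(X_i)}\Bigg].
$$
Evaluation at $t=z_0$ would be ordinary importance weighting, whose weights have exponentially large variance. DASH uses only low-order Taylor coefficients at each source:
$$
\hat s^{(k)}(x)=\sum_{j=1}^p\sum_{l=1}^L\sum_{|\nu|<k}c_{l\nu}\,\frac{\partial^\nu\hat\Phi_{lj}(z_l)(x_j)}{\nu!}, \tag{3}
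$$
where the $c_{l\nu}$ are the coefficients of $\Lambda_k$. For $k=1$, this is a weighted sum of the sources' marginal association scores. For larger $k$, it also uses the way those associations vary with ancestry within each source.

## 4 Theoretical Justification

**Theorem 1 (Exact minimax risk).** *Suppose Assumptions 1 and 2 hold. For all $p\ge C$, $1\le k\le p^{1/4}$ and $n,N\ge1$,*
$$
(1-2p^{-1/3})\,\mathcal R_k-\frac{(Ck)^k\,n}{p^{k+1}}\ \le\ \mathfrak R(n,N,p)\ \le\ \mathcal R_k+\frac{(Cp)^k}{n}+\frac{C^k}{N}.
$$
*The estimator (3) satisfies the upper bound. The lower bound holds even when the target frequencies are known. In particular, for fixed $k$,*
$$
\mathfrak R(n,N,p)\longrightarrow\mathcal R_k>0\qquad\text{if } n/p^k\to\infty,\quad n/p^{k+1}\to0,\quad N\to\infty .
$$

The learning curve is a staircase whose levels are determined by the covariates alone. On the first step, a weighted sum of source scores is asymptotically minimax among all procedures. The required number of target genomes does not grow with $p$.

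We next describe how fast the staircase descends. Let $\mathbb B$ be the unit ball of $\mathbb C^r$. Let $\mathcal U$ be the set of plurisubharmonic functions $\varphi\le0$ on $\mathbb B$ satisfying $\varphi(w)\le\log|w-z_l|+O(1)$ near each source. Define
$$
g=-\sup_{\varphi\in\mathcal U}\varphi(z_0).
$$
Thus $-g$ is the value at the target of the pluricomplex Green function with poles at the sources (Lelong, 1989). Also put
$$
g_l=-\frac12\log\Big\{1-\frac{(1-K_{00})(1-K_{ll})}{(1-K_{0l})^2}\Big\}\in(0,\infty).
$$
Here $1-K_{ll'}$ is proportional to the probability that haplotypes drawn from populations $l$ and $l'$ differ. So $g_l$ is a function of heterozygosities.

**Theorem 2 (Minimax rate).** *Suppose Assumptions 1 and 2 hold.*

*(a) For all $k\ge1$,*
$$
c\,k^{-(r+1)}e^{-2gk}\le\mathcal R_k\le C\,k\,e^{-2gk}.
$$

*(b) We have $\max_lg_l\le g\le\sum_lg_l$. If $z_0,\dots,z_L$ lie on a line, then $g=\sum_lg_l$.*

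*(c) Let $\kappa=\log n/\log p$. Suppose that $\kappa\to\infty$, $\log\kappa=o(\log p)$, and $N\ge n^b$ for a fixed $b>0$. Then*
$$
\mathfrak R(n,N,p)=n^{-(2g+o(1))/\log p}.
$$

In the range of (c), reaching risk $\epsilon$ takes $p^{(1+o(1))\log(1/\epsilon)/(2g)}$ labels. Part (b) gives $g$ in closed form for a single source, for two-way admixture, and for any number of sources along one admixture cline.

## 5 Admixed Populations and Comparison with DORM

Consider $L\ge2$ sources that have drifted independently with fixation index $F$. Let the target follow the admixture model of Pritchard et al. (2000):
$$
K_{ll'}=F\,1\{l=l'\}\quad(l,l'\in[L]),\qquad \pi_{0j}=\sum_l\alpha_l\pi_{lj},\qquad \alpha_l>0,\quad\sum_l\alpha_l=1. \tag{4}
$$
Then $z_l=\sqrt F\,e_l$ and $z_0=\sqrt F\,\alpha$, where $e_l$ is a coordinate vector.

### 5.1 Fully typed genomes

**Corollary 1.** *Under (4), for fixed $k$ and $F\to0$,*
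$$
\mathcal R_1=(3+o(1))\,\|\mathrm{diag}(\alpha)-\alpha\alpha^\top\|^2F^2,\qquad \mathcal R_k\asymp F^{\lceil kL/(L-1)\rceil}.
$$
*The weights $w=\alpha$ attain the first expression. If $L=2$ and $\alpha=(1/2,1/2)$, then $e^{-2g}=\{F/(2-F)\}^2$ for every $F\in(0,1)$.*

For example, $F=0.15$ gives $e^{2g}\approx152$ with both sources and $e^{2g}\approx12$ with only one. For $k\ge2$, three-way admixture has risk of strictly larger order than two-way admixture.

### 5.2 Posterior drift from untyped variants

Suppose now that only markers $A_j=\tau_j(X_j)$ are recorded, for arbitrary maps $\tau_j$, and that only marker frequencies are available. A block is *typed* if $\tau_j$ is the identity and *untyped* if $\tau_j$ is constant. The law of $Y$ given $A$ now varies between populations. The estimand is $s_A^*=\sum_j\mathbb E_0[Y\mid A_j]$.

Write $\pi^A_{lj}$ for the law of $A_j$ in population $l$. We apply the posterior weighting of Zhan et al. (2024) to each block separately:
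$$
\tilde s(a)=\sum_{j=1}^p\sum_{l=1}^L\frac{\alpha_l\pi^A_{lj}(a_j)}{\pi^A_{0j}(a_j)}\ \hat{\mathbb E}_l\Big[Y\Big\{\frac{1\{A_j=a_j\}}{\pi^A_{lj}(a_j)}-1\Big\}\Big]. \tag{5}
$$

For comparison, we recall population-level DORM with the marker indicators as predictors. Let $p_l$ be the mass function of $A$ in source $l$, and let $m_l=\mathbb E_l[Y\mid A]$. Let $\bar\rho$ maximize $\mathbb E_0\log\sum_l\rho_lp_l(A)$ over the simplex, and put $\eta_l=\bar\rho_lp_l/\sum_{l'}\bar\rho_{l'}p_{l'}$. Let $\bar s_l$ and $\bar s_{\rm mix}$ be the $L^2(\mathbb P^{(0)})$ projections of $m_l$ and $\sum_l\eta_lm_l$ onto additive scores. By Theorem 1 of Zhan et al. (2024), the DORM score $s^{\rm D}(s_{\max})$ is the point of least $L^2(\mathbb P^{(0)})$ norm in
$$
(1-s_{\max})\,\bar s_{\rm mix}+s_{\max}\,\mathrm{conv}\{\bar s_{\rm mix},\bar s_1,\dots,\bar s_L\}. \tag{6}
$$

**Theorem 3.** *Assume (4), with independent source frequencies $\pi_{lj}\sim\mathrm{Dirichlet}\{\bar\pi_j(1-F)/F\}$ as in Balding and Nichols (1995), and $\bar\pi_j(x)\ge c_0>0$. There are $F_0,c,C>0$, depending only on $(L,\alpha,c_0,\sigma)$, such that the following hold for $0<F\le F_0$.*

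*(a) For all marker maps,*
$$
\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Var}_0(\tilde s-s_A^*)\le C(F^2+p/n).
$$

*(b) Suppose block 1 is typed, and blocks 2 and 3 are untyped with $\bar\pi_2=\bar\pi_3$. For some $f\in\mathcal F$, every estimator has risk at least $cF^2$. This holds even if it is given the laws of $(A,Y)$ in all sources and the law of $A$ in the target.*

*(c) Suppose in addition that every block is typed or untyped, that the number of typed blocks tends to infinity, and that $\alpha_1>\alpha_l$ for all $l>1$. For some $f\in\mathcal F$,*
$$
\liminf_{p\to\infty}\ \mathbb E\inf_{s_{\max}\in[0,1]}\mathrm{Var}_0\{s^{\rm D}(s_{\max})-s_A^*\}\ge cF .
$$

Untyped variants can thus stop the staircase at the order of its first step. The cause of (c) is that genome-wide posterior weights assign almost every admixed subject entirely to the nearest source.

## 6 Discussion

Random drift can replace both overlap and a model for the phenotype. It makes the additive effects polynomial functions of a few ancestry coordinates, with coefficients controlled by the ancestral genetic variance. The limits of transfer are then those of interpolation in these coordinates.

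Our results are theoretical, and several cases remain open. Theorem 1 does not determine the limit in the critical windows $n\asymp p^k$. The upper bounds treat the source frequencies, the ancestral frequencies and $K$ as known, and the loss ignores the intercept. Finally, the model is haploid and neutral, with independent blocks. It does not cover dominance, selection, or the long ancestry tracts of recent admixture.

## Appendix: Proofs

Fix an orthonormal basis $\{1,\chi_{j,1},\chi_{j,2},\dots\}$ of $L^2(\bar\pi_j)$. Define $u_{j,b}\in\mathbb R^r$ by $\delta_j(t)\chi_{j,b}=\langle t,u_{j,b}\rangle$. Since the $z_l$ span $\mathbb R^r$, Assumption 1 gives
$$
\mathbb Eu_{j,b}=0,\qquad \mathbb E\,u_{j,b}u_{j,b'}^\top=1\{b=b'\}\,I_r, \tag{7}
$$
with independence across $j$. Under Assumption 2, $|\chi_{j,b}|\le C$ and $|u_{j,b}|\le C$. We abbreviate $\chi_j=\chi_{j,1}$, $u_j=u_{j,1}$ and $w_j=\mathrm{Var}_{\pi_{0j}}(\chi_j)$.

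### A.1 Proof of Proposition 1

Expand $f=\sum_{S,b}\theta_{S,b}\prod_{i\in S}\chi_{i,b_i}$. The coefficient of $\chi_{j,a}$ in $\mathcal E\Phi_j$ is
$$
\sum_{S\ni j,\ b:\,b_j=a}\theta_{S,b}\Big\langle\mathcal E(t^{\otimes(|S|-1)}),\ \bigotimes_{i\in S\setminus\{j\}}u_{i,b_i}\Big\rangle .
$$
By (7), the terms are orthogonal and have second moments $\theta_{S,b}^2\|\mathcal E(t^{\otimes(|S|-1)})\|^2$. Summing over $a$ and $j$ counts each pair $(S,b)$ exactly $|S|$ times. This proves the identity.

For a fixed function $h$,
$$
\mathbb E\,\mathrm{Var}_{\pi_{0j}}(h)=\bar\pi_jh^2-\mathbb E(\pi_{0j}h)^2=(1-K_{00})\mathrm{Var}_{\bar\pi_j}(h).
$$
The last assertion follows because $\Phi_j$ is independent of $\pi_{0j}$. ∎

### A.2 Proof of Lemma 1

The norm $\|\psi\|_1=\sum_m\|\psi_m\|$ is submultiplicative, since symmetrization is an orthogonal projection. It dominates both $\|\psi\|_*$ and $|\psi(z_0)|$.

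Fix polynomials $q_0,\dots,q_L$ with $q_l(z_{l'})=1\{l=l'\}$. Taking $\Lambda=0$ gives $B_k\le C$. Applying (2) to the $k$-flat polynomial $q_0^k$ gives $B_k\ge C^{-k}$.

Let
$$
\beta(x)=\sum_{i=k}^{2k-1}\binom{2k-1}{i}x^i(1-x)^{2k-1-i},\qquad H_{l\nu}(t)=(t-z_l)^\nu\beta(q_l(t)).
$$
Then $x^k$ divides $\beta$, and $(1-x)^k$ divides $1-\beta$. Hence $\Lambda H_{l\nu}=c_{l\nu}$ for every $\Lambda\in\mathcal J_k$. Also $\deg H_{l\nu}\le C_1k$ and $\|H_{l\nu}\|_1\le C^k$.

For an integer $M\ge C_1k$, define $B^M$ like $B$ but with $m\le M$. Equip $\bigoplus_{m\le M}\mathrm{Sym}^m(\mathbb R^r)$ with the norm $\max_m\sqrt{m+1}\,\|\cdot\|$. Then $\inf_\Lambda B^M(\Lambda)^{1/2}$ is the distance from the point $(z_0^{\otimes m})_m$ to the subspace $\{(\Lambda t^{\otimes m})_m:\Lambda\in\mathcal J_k\}$. It is attained at some $\Lambda$, and $B^M(\Lambda)\le C$.

For polynomials of degree at most $M$, (2) holds with $B^M$. Applying it to each $H_{l\nu}$ gives $\sum|c_{l\nu}|\le C^k$, with $C$ independent of $M$.

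Choose $\varrho<1$ so that $\varrho\mathbb B$ contains $z_0$ and a fixed polydisc around each source. Cauchy's estimate gives $\|D_m(\Lambda)\|\le C^k\varrho^m$. If $M=C_2k$ for a large integer $C_2$, it follows that $(m+1)\|D_m(\Lambda)\|^2\le B_k/2$ for all $m>M$. Since $B(\Lambda)\ge B_k$, we obtain
$$
B_k\le B(\Lambda)=B^M(\Lambda)\le B_k .
$$
So $\Lambda$ is optimal for (1).

Finally, the distance from a point to a subspace is attained by a functional of dual norm one that annihilates the subspace. Here the dual norm is $\|\cdot\|_*$, and annihilation means $k$-flatness. This gives $\psi$. ∎

### A.3 Proof of the upper bound in Theorem 1

Let $\mathcal G$ be generated by all frequencies and the target sample. Given $\mathcal G$, the mean of $\hat\Phi_{lj}(t)$ is $\Phi_j(t)$ with $\hat\delta$ in place of $\delta$. The risk is therefore the sum of a squared bias and a sampling variance.

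*Bias.* Let $\ell=0$ if $z_0$ is in the span of the sources. Otherwise choose $\ell$ with $\langle\ell,z_0\rangle=1$ and $\langle\ell,z_l\rangle=0$ for $l\in[L]$. Put $\epsilon_N^2=(1-K_{00})/N$.

By the multinomial covariance formula, Assumption 1 still holds after adjoining $(\hat\pi_{0j})_j$ as a further population. Its coordinate is $(z_0,\epsilon_N)\in\mathbb R^{r+1}$, and the other coordinates become $(z_l,0)$. In the enlarged model, $\hat\delta_j(t)=\delta_j(Jt)$, where $Jt=(t,\epsilon_N\langle\ell,t\rangle)$. By Proposition 1, the squared bias is at most
$$
(1-K_{00})\sup_m\,(m+1)\big\|D_m(\Lambda_k)-\Lambda_k\{(Jt)^{\otimes m}-(t,0)^{\otimes m}\}\big\|^2 .
$$

The two tensors inside the norm are orthogonal, because every nonzero entry of the second has an index equal to $r+1$. On small fixed polydiscs around the sources, $|t|^2+|\langle\ell,t\rangle|^2\le\varrho^2<1$. There, $\|(Jt)^{\otimes m}-(t,0)^{\otimes m}\|\le m\epsilon_N\varrho^m$. Cauchy's estimate and Lemma 1 now bound the squared bias by $\mathcal R_k+C^k/N$.

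*Variance.* Consider one subject $(X,Y)$ from source $l$. Define $\xi_i\in\mathbb R^r$ by $\langle v,\xi_i\rangle=\hat\delta_i(v)(X_i)/\pi_{li}(X_i)$. Let $W_{j\nu}$ be the coefficient of $v^\nu$ in $\prod_{i\ne j}(1+\langle v,\xi_i\rangle)$. By Lemma 1, the sampling variance is at most
$$
\frac{C^kp}{n}\max_{l,\,j,\,|\nu|<k}\mathbb E\big[Y^2\,\pi_{lj}(X_j)^{-2}\,W_{j\nu}^2\big].
$$

Marginally $X\sim\bar{\mathbb P}$, so $\mathbb EY^2\le1+\sigma^2$. Given $X=x$, the blockwise frequency arrays, including $\hat\pi_{0i}$, are independent of each other and of $Y$. The law of the $i$th array is tilted by $\pi_{li}(x_i)/\bar\pi_i(x_i)$. Consequently,
$$
\mathbb E[\langle v,\xi_i\rangle\mid X=x]=\frac{\mathbb E\,\hat\delta_i(v)(x_i)}{\bar\pi_i(x_i)}=0 .
$$
The same tilting and Assumption 2 give $\mathbb E[|\xi_i|^2\mid X]\le C$ and $\mathbb E[\pi_{lj}(X_j)^{-2}\mid X]\le C$.

Given $X$, the variable $W_{j\nu}$ is thus a sum of $\binom{p-1}{|\nu|}$ orthogonal terms, one for each subset of blocks of size $|\nu|$. Each term has second moment at most $C^{|\nu|}$, and $W_{j\nu}$ is conditionally independent of $\pi_{lj}$. The sampling variance is therefore at most $(Cp)^k/n$. ∎

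### A.4 Proof of the lower bound in Theorem 1

We reveal the target frequencies, after which the target sample is uninformative. Following the method of Pinsker (1980), we use a Gaussian prior that concentrates in $\mathcal F$.

*Step 1: the prior.* Take $\psi$ from Lemma 1, with degree $M\le Ck$. For large $p$ we have $M\le(p-1)/2$. Put $v_m=\|\psi_m\|/\sqrt{m+1}$, so that $\sum_mv_m=1$, and let $\gamma=p^{-1/3}$. Independently of the frequencies, draw
$$
f=\sum_S\theta_S\prod_{i\in S}\chi_i,\qquad \theta_S\sim N(0,\omega_S),\qquad \omega_S=(1-\gamma)\,v_{|S|-1}\Big/\binom p{|S|}.
$$
The $\theta_S$ are independent, and the sum is over nonempty $S$ with $v_{|S|-1}>0$. Up to a constant, $s^*=\sum_jb_j\chi_j$, where
$$
b_j=b_j(\theta)=\sum_{S\ni j}\theta_S\prod_{i\in S\setminus\{j\}}\langle z_0,u_i\rangle .
$$
Let $\hat b_j$ be the slope of $\hat s_j$ on $\chi_j$ under $\pi_{0j}$, taken to be zero if $w_j=0$. The loss is at least $\sum_jw_j(\hat b_j-b_j)^2$.

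Given the frequencies and the data, $\theta$ is Gaussian with precision matrix $Q$, where
$$
h^\top Qh=\sum_S\frac{h_S^2}{\omega_S}+\frac1{\sigma^2}\sum_{\text{labeled }X}\Big\{\sum_Sh_S\prod_{i\in S}\chi_i(X_i)\Big\}^2 .
$$
Completing the square shows that, for every vector $h$,
$$
\mathrm{Var}(b_j\mid\text{frequencies, data})\ge2b_j(h)-h^\top Qh. \tag{8}
$$

*Step 2: a direction that the sources barely see.* For vectors $(\zeta_i)_{i\ne j}$ in $\mathbb R^r$, define
$$
U(\zeta)=\sum_{m\le M}\binom{p-1}{m}^{-1}\sum_{|T|=m,\ j\notin T}\Big\langle\psi_m,\bigotimes_{i\in T}\zeta_i\Big\rangle .
$$
Expand around a point $z$, using $\binom{p-1-q}{m-q}/\binom{p-1}m=\binom mq/\binom{p-1}q$. This gives the Hoeffding decomposition
$$
U(\zeta)=\sum_{q\le M}\binom{p-1}{q}^{-1}\sum_{|T|=q,\ j\notin T}\Big\langle\frac{\nabla^q\psi(z)}{q!},\bigotimes_{i\in T}(\zeta_i-z)\Big\rangle . \tag{9}
$$
For $|z|\le1$ we have $\|\nabla^q\psi(z)/q!\|\le2^M\sum_m\|\psi_m\|\le C^k$.

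In (8), let $h$ be the coefficient vector of the function
$$
x\mapsto\lambda\,\chi_j(x_j)\,U\big((u_i\chi_i(x_i))_{i\ne j}\big).
$$
This $h$ depends only on the frequencies of blocks other than $j$, so it is independent of $w_j$. By (7), the vectors $u_i\langle z_0,u_i\rangle$ have mean $z_0$. Hence $\mathbb Eb_j(h)=\lambda\psi(z_0)$. Also by (7),
$$
\mathbb E\sum_S\frac{h_S^2}{\omega_S}=\frac{\lambda^2}{1-\gamma}\sum_{m:\,v_m>0}\frac{\binom p{m+1}}{\binom{p-1}m}\frac{\|\psi_m\|^2}{v_m}=\frac{\lambda^2p}{1-\gamma}.
$$

For a subject from source $l$, the vectors $\zeta_i=u_i\chi_i(X_i)$ are independent and bounded, with mean $z_l$. Apply (9) with $z=z_l$. Its terms are orthogonal, and those with $q<k$ vanish because $\psi$ is $k$-flat. Therefore
$$
\mathbb EU(\zeta)^2\le C^k\sum_{q=k}^MC^q\binom{p-1}q^{-1}\le(Ck/p)^k .
$$

Multiply (8) by $w_j$, take expectations and sum over $j$. Since $\mathbb Ew_j=1-K_{00}$ and $w_j\le C$, the Bayes risk is at least
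$$
p(1-K_{00})\Big\{2\lambda\psi(z_0)-\frac{\lambda^2p}{1-\gamma}\Big\}-p\lambda^2n(Ck/p)^k .
$$
For $\lambda=(1-\gamma)\psi(z_0)/p$, this is at least $(1-\gamma)\mathcal R_k-(Ck)^kn/p^{k+1}$.

*Step 3: restriction to $\mathcal F$.* We have $\int f^2d\bar{\mathbb P}=|\theta|^2$, $\sum_S\omega_S=1-\gamma$ and $\omega_S\le1/p$. Bernstein's inequality for weighted chi-squared variables gives $\Pr(|\theta|>1)\le e^{-c\gamma^2p}$.

By Cauchy–Schwarz, $|b_j|\le D|\theta|$ with $D=(Cp)^M$. Clipping each $\hat b_j$ to $[-D,D]$ does not increase its error when $|\theta|\le1$. After clipping, the event $|\theta|>1$ contributes at most
$$
CpD^2\,(\mathbb E|\theta|^4)^{1/2}\Pr(|\theta|>1)^{1/2}\le\exp(Ck\log p-cp^{1/3})
$$
to the Bayes risk. Since $k\le p^{1/4}$ and $\mathcal R_k\ge C^{-k}$, this is at most $\gamma\mathcal R_k$ for large $p$. Subtracting it from the bound of Step 2 completes the proof. ∎

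### A.5 Proof of Theorem 2

We use two classical facts.

* **Ball automorphisms** (Rudin, 1980, Section 2.2). For $a\in\mathbb B$, there is an automorphism $\mathsf M_a$ of $\mathbb B$ with $\mathsf M_a(a)=0$. It is an affine map divided by $1-\langle w,a\rangle$, and
$$
1-|\mathsf M_a(w)|^2=\frac{(1-|a|^2)(1-|w|^2)}{|1-\langle w,a\rangle|^2}.
$$
* **Extension from a point** (Ohsawa and Takegoshi, 1987, in the form used by Demailly, 1992, Proposition 3.1). Let $\phi$ be plurisubharmonic on a ball $\Omega\subset\mathbb C^r$ of radius at most 2, and let $\phi(z_0)>-\infty$. There is a holomorphic $\Psi$ with $\Psi(z_0)=e^{\phi(z_0)}$ and $\int_\Omega|\Psi|^2e^{-2\phi}\le C_r$, where $C_r$ depends only on $r$.

Our use of the second fact follows Demailly's approximation argument.

*Part (b).* We have $g_l=-\log|\mathsf M_{z_l}(z_0)|$. Since $\sum_l\log|\mathsf M_{z_l}|\in\mathcal U$, it follows that $g\le\sum_lg_l$.

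A complex line through $z_0$ meets $\mathbb B$ in a disc. For each source on this line, $\log|\mathsf M_{z_l}|$ is harmonic on the disc away from a logarithmic pole at $z_l$, and it vanishes on the boundary. By the maximum principle, every $\varphi\in\mathcal U$ is bounded above on the disc by the sum of these functions. So $g$ is at least the sum of the $g_l$ over the sources on the line. This gives both remaining claims.

*Changing the radius.* For $\varrho$ near one, define $\mathcal U_\varrho$ like $\mathcal U$ on $\varrho\mathbb B$, and put $G_\varrho=\sup_{\varphi\in\mathcal U_\varrho}\varphi(z_0)$. We claim that, for $\varrho<\varrho'$ near one,
$$
G_\varrho\le G_{\varrho'}+C(\varrho'-\varrho). \tag{10}
$$
The function $v(w)=\sum_l\log|\mathsf M_{z_l/\varrho'}(w/\varrho')|$ belongs to $\mathcal U_{\varrho'}$. On the sphere $|w|=\varrho$ it is at least $-C'(\varrho'-\varrho)$. Given $\varphi\in\mathcal U_\varrho$, take $\max\{\varphi-2C'(\varrho'-\varrho),v\}$ inside that sphere and $v$ elsewhere. This function equals $v$ near the sphere, so it belongs to $\mathcal U_{\varrho'}$. This proves (10).

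*Part (a).* By Lemma 1, it suffices to treat large $k$. The polynomial of that lemma satisfies
$$
|\psi(w)|\le\sup_m\sqrt{m+1}\,|w|^m\le(1-|w|^2)^{-1/2}.
$$
So $k^{-1}\log(|\psi|/\sqrt k)\in\mathcal U_{1-1/k}$. By (10), $B_k=\psi(z_0)^2\le Cke^{-2gk}$.

For the lower bound, let $\varrho=1+1/k$. By (10), some $\varphi\in\mathcal U_\varrho$ has $\varphi(z_0)\ge-g-C/k$. Apply the extension theorem on $\varrho\mathbb B$ with $\phi=(k+r-1)\varphi$. Then $|\Psi(z_0)|\ge ce^{-gk}$.

Near each source, $|\Psi|^2|w-z_l|^{-2(k+r-1)}$ is integrable. Polar coordinates show that $\Psi$ must be $k$-flat. Since $\phi\le0$, orthogonality of monomials gives
$$
\mathrm{vol}(\varrho\mathbb B)\sum_m\varrho^{2m}\|\Psi_m\|^2\Big/\binom{m+r}r=\int_{\varrho\mathbb B}|\Psi|^2\le C .
$$
By Cauchy–Schwarz,
$$
\|\Psi\|_*^2\le C\sum_m\binom{m+r}r\varrho^{-2m}=C(1-\varrho^{-2})^{-(r+1)}\le Ck^{r+1}.
$$
Inequality (2), which also holds for complex coefficients, now yields $B_k\ge ck^{-(r+1)}e^{-2gk}$.

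*Part (c).* Fix $\epsilon\in(0,1)$. Apply the upper bound of Theorem 1 with $k=\lfloor(1-\epsilon)\kappa\rfloor$ and the lower bound with $k=\lceil(1+\epsilon)\kappa\rceil$. Both are eventually at most $p^{1/4}$. Each additive remainder is at most
$$
\exp\{C\kappa\log\kappa-\min(\epsilon,b)\,\kappa\log p\},
$$
which is $o(e^{-a\kappa})$ for every fixed $a$. By (a), every limit point of $-\kappa^{-1}\log\mathfrak R$ lies in $[2g(1-\epsilon),2g(1+\epsilon)]$. Let $\epsilon\downarrow0$. ∎

### A.6 Proof of Corollary 1

For $k=1$ and $w=\alpha$, we have $D_0=0$, $D_1=0$, $D_2=F\{\alpha\alpha^\top-\mathrm{diag}(\alpha)\}$ and $\|D_m\|\le2F^{m/2}$. This gives the upper bound on $\mathcal R_1$. For the optimal $w$, the term $m=1$ gives $2F|w-\alpha|^2=O(F^2)$, so $w\to\alpha$. The term $m=2$ then gives the matching lower bound.

Let $d=\lceil kL/(L-1)\rceil$. Since $L(d-k)\ge d$, there is a monomial $t^\nu$ with $|\nu|=d$ and every $\nu_l\le d-k$. It is $k$-flat, so (2) gives $B_k\ge\alpha^{2\nu}F^d$.

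Conversely, suppose that a polynomial $\psi$ of degree $d'$ vanishes to order $k$ at $e_1,\dots,e_L$ and is nonzero at $\alpha$. The form $(\sum_lt_l)^{d'}\psi(t/\sum_lt_l)$ has the same properties. Setting $t_l=1$ shows that each of its monomials satisfies $d'-\nu_l\ge k$. Summing over $l$ gives $d'\ge d$.

It follows that, on polynomials of degree less than $d$, evaluation at $\alpha$ equals a fixed combination $\Lambda^\circ$ of derivatives of order less than $k$ at the $e_l$. Set $\Lambda\psi=\Lambda^\circ\{\psi(\sqrt F\,\cdot)\}$. Then $D_m(\Lambda)=0$ for $m<d$, and $\|D_m(\Lambda)\|^2\le(CF)^m$ for $m\ge d$, with $C$ independent of $F$. Hence $B_k=O(F^d)$.

For $L=2$ the three points are collinear. With equal proportions, $e^{-2g_l}=F/(2-F)$, and Theorem 2(b) gives the last claim. ∎

### A.7 Proof of Theorem 3

Take $F_0$ small enough that all Dirichlet parameters are at least 2. Let $\Delta_j=\max_{l,x}|\pi_{lj}(x)-\bar\pi_j(x)|$. The moments of the beta distribution give $\mathbb E\Delta_j^4\le CF^2$ and $\mathbb E[1/\pi_{lj}(x)]\le C$.

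*Part (a).* The weights in (5) lie in $[0,1]$, and
$$
\sum_a\pi^A_{lj}(a)\Big\{\frac{1\{A_j=a\}}{\pi^A_{lj}(a)}-1\Big\}^2\le\frac1{\pi_{lj}(X_j)}.
$$
So the sampling variance is at most $n^{-1}\sum_{j,l}\alpha_l\,\mathbb E\,\mathbb E_l[Y^2/\pi_{lj}(X_j)]$. By the tilting argument of Section A.3, this is at most $p(1+\sigma^2)/(c_0n)$.

For the bias, put
$$
\eta_{lj}=\alpha_l\pi_{lj}/\pi_{0j},\qquad \Gamma_{lj}=\Phi_j(z_l)-\pi_{lj}\Phi_j(z_l),\qquad h_j=\sum_l\eta_{lj}\Gamma_{lj}.
$$
Given the frequencies, the $j$th term of (5) has mean $\mathbb E_0[h_j\mid A_j]$. The $j$th term of $s_A^*$ is $\mathbb E_0[\Phi_j(z_0)\mid A_j]$. Conditional expectation reduces variance, so the squared bias is at most
$$
2\sum_j\mathbb E\,\mathrm{Var}_{\pi_{0j}}\Big\{\sum_l\alpha_l\Phi_j(z_l)-\Phi_j(z_0)\Big\}+2\sum_j\mathbb E\Big\|h_j-\sum_l\alpha_l\Gamma_{lj}\Big\|_\infty^2 .
$$
The first sum is $O(F^2)$ by Proposition 1 and Section A.6.

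For the second sum, let $\phi_j(t)=\Phi_j(t)-\bar\pi_j\Phi_j(t)$. Since $\sum_l(\eta_{lj}-\alpha_l)=0$,
$$
h_j-\sum_l\alpha_l\Gamma_{lj}=\sum_l(\eta_{lj}-\alpha_l)\big\{\phi_j(z_l)-\phi_j(0)-\delta_j(z_l)\phi_j(z_l)\big\}.
$$
We have $|\eta_{lj}-\alpha_l|\le C\Delta_j$. This follows from $\pi_{0j}\ge c_0/2$ when $\Delta_j\le c_0/2$, and is trivial otherwise. Also $\Delta_j$ is independent of $\phi_j$, and a $\bar\pi_j$-centered function $h$ satisfies $\|h\|_\infty^2\le\mathrm{Var}_{\bar\pi_j}(h)/c_0$. The second sum is therefore at most
$$
C\sum_{l,j}\Big[F\,\mathbb E\,\mathrm{Var}_{\bar\pi_j}\{\Phi_j(z_l)-\Phi_j(0)\}+F^2\,\mathbb E\,\mathrm{Var}_{\bar\pi_j}\Phi_j(z_l)\Big].
$$
By Proposition 1, this is at most
$$
C\Big\{F\sup_{m\ge1}(m+1)F^m+F^2\sup_{m\ge0}(m+1)F^m\Big\}\le CF^2 .
$$

*Part (b).* Take $f=\chi_1\chi_2\chi_3$, with the same basis function in blocks 2 and 3. Write $\mu_{li}=\pi_{li}\chi_i$ and $\tilde\mu_i=\sum_{l>1}\alpha_l\mu_{li}$. Up to a constant,
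$$
s_A^*=(\alpha_1\mu_{12}+\tilde\mu_2)(\alpha_1\mu_{13}+\tilde\mu_3)\,\chi_1 .
$$
Exchange the frequencies of blocks 2 and 3 in source 1 only. This preserves the law of the frequencies. It also leaves every law given to the estimator unchanged, because $f$ is symmetric in the two untyped blocks.

The exchange changes the target slope by $\pm\alpha_1(\mu_{12}-\mu_{13})(\tilde\mu_3-\tilde\mu_2)$. This difference is independent of $w_1$ and has second moment $4F^2\alpha_1^2\sum_{l>1}\alpha_l^2$. The average loss over the two configurations is at least $w_1/4$ times its square. So the risk is at least $(1-K_{00})F^2\alpha_1^2\sum_{l>1}\alpha_l^2$.

*Part (c).* Take $f=\chi_1\chi_2$, where $\chi_2$ is a standardized indicator of one haplotype. Write $\mu_l=\pi_{l2}\chi_2$. Then $m_l=\bar s_l=\mu_l\chi_1$, and $s_A^*=(\sum_l\alpha_l\mu_l)\chi_1$ up to a constant.

For $l>1$ and a target subject, $\log\{p_1(A)/p_l(A)\}$ is a sum over the typed blocks of independent terms with bounded variance. By exchangeability of the sources, the $j$th term has mean
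$$
(\alpha_1-\alpha_l)\,\mathbb E\,\mathrm{KL}(\pi_{1j}\,\|\,\pi_{lj})\ge cF,
$$
where the last step is Pinsker's inequality. Thus $p_l(A)/p_1(A)\to0$ in probability.

First-order optimality of $\bar\rho$ gives $\mathbb E_0[p_1/\sum_{l'}\bar\rho_{l'}p_{l'}]\le1$. Hence
$$
\eta_l\le\frac{p_l}{p_1}\cdot\frac{p_1}{\sum_{l'}\bar\rho_{l'}p_{l'}}\longrightarrow0
$$
in probability. The $\eta_l$ and $m_l$ are bounded, and projection is a contraction. So $\epsilon:=\|\bar s_{\rm mix}-\mu_1\chi_1\|_{L^2(\mathbb P^{(0)})}$ satisfies $\mathbb E\epsilon^2\to0$.

Consider the event that $0<\mu_1<\sqrt F$ and $\mu_l>2\sqrt F$ for all $l>1$. The variables $\mu_l/\sqrt F$ are independent standardized beta variables. They converge to standard normals as $F\to0$, uniformly under $\bar\pi_2\ge c_0$. For small $F_0$, the event therefore has probability at least $c$. It is independent of $w_1$.

On this event, every point of (6) is within $\epsilon$ of $b\chi_1$ for some $b\ge\mu_1$. The set contains $\bar s_{\rm mix}$, whose norm is at most $\mu_1\|\chi_1\|+\epsilon$. Hence its least-norm point is within $3\epsilon$ of $\mu_1\chi_1$, for every $s_{\max}$.

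Also $\sum_l\alpha_l\mu_l-\mu_1\ge(1-\alpha_1)\sqrt F$ on the event. The loss there is at least $\tfrac12w_1(1-\alpha_1)^2F-9\epsilon^2$. Taking expectations and letting $p\to\infty$ proves (c). ∎
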